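\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\title{A logarithmic gain for hypergraphs whose edges share fewer than half of their vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-uniform hypergraph is $\alpha$-intersecting if any two edges share at most $\alpha$ vertices. We ask for which $\alpha$ this restriction raises the degree thresholds given by the Lov\'asz Local Lemma. For fixed $k$ and every $\alpha<k/2$ we prove that such a hypergraph with $n$ vertices and maximum degree $\Delta$ has fractional chromatic number $O((\Delta/\log\Delta)^{1/(k-1)})$, and hence an independent set of size $\Omega(n(\log\Delta/\Delta)^{1/(k-1)})$. The chromatic number obeys the same bound if $n\le\exp(\Delta^{1/(3k-3)})$. These bounds have the optimal order and were known for $\alpha=1$. For even $k$ the range of $\alpha$ is exact: the logarithm disappears at $\alpha=k/2$. The same transition occurs for constraint satisfaction problems of fixed even arity over large domains, if a small constant fraction of the variables may stay unassigned. For $k$-CNF formulas with $\alpha\ge k/2$ we show that the satisfiability threshold for the maximum clause degree is $\Theta(2^k)$.
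\end{abstract}

\section{Introduction}

A system of constraints is solvable if each constraint is rarely violated and interacts with few others. The Lov\'asz Local Lemma \cite{EL} turns this into a degree threshold. A $k$-CNF formula is satisfiable up to clause degree $\Omega(2^k)$, and for fixed $k$ a $k$-uniform hypergraph is $d$-colorable up to degree $\Omega(d^{k-1})$. Complete formulas and complete hypergraphs show that both orders are right.

In these extremal examples the constraints overlap almost completely, so one may hope for a higher threshold when any two constraints share at most $\alpha$ variables. Chandrasekaran, Goyal and Haeupler \cite{CGH} report that such an improvement for linear formulas ($\alpha=1$) was the original aim of their study of $\alpha$-intersecting formulas. Their estimates leave logarithmic factors undetermined, and this is the scale on which an improvement can occur. Indeed, for fixed $k\ge3$, linear hypergraphs are $d$-colorable up to degree $\Omega(d^{k-1}\log d)$ \cite{FM}. How large can $\alpha$ be before this gain is lost?

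A new difficulty appears at $\alpha=2$. Take a linear $3$-uniform hypergraph that is regular of degree $\binom d2d^4$ and replace each vertex by a group of $d$ vertices. Let every triple choose a pair in each of its three groups, so that every pair is chosen $d^4$ times. The result is a $2$-intersecting $6$-uniform hypergraph with $\Delta=(d-1)d^4$. It is full of triangles, and its pair degree $d^4\approx\Delta^{4/5}$ is too large for the usual reduction to the linear case by sampling. To gain anything one must pick an unbounded number of vertices per group on average, although any two vertices of a group interact strongly.

We show that, for fixed $k$, the full logarithmic gain for independent sets and fractional colorings persists for all $\alpha<k/2$. For even $k$ it is lost at $\alpha=k/2$. The familiar fact that linearity helps for $k\ge3$ but not for graphs is the case $\alpha=1$ of this rule. We obtain the same transition for ordinary colorings when the number of vertices is at most exponential in a small power of the degree, and for assigning almost all variables of a constraint system over a large domain.

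We do not remove these last two restrictions, and for odd $k\ge5$ we do not know the largest admissible $\alpha$. For Boolean formulas we prove only the negative half: when $\alpha\ge k/2$, the Local Lemma is tight up to a constant factor.

\section{Related work}

Thresholds for $\alpha$-intersecting formulas were studied in \cite{CGH} and by Scheder \cite{Scheder}, who also treats larger domains. For linear hypergraphs and growing $k$, Kozik and Shabanov \cite{KS} improve the Local Lemma bound by a factor of order $k$.

For fixed $k$, the logarithmic gain for independent sets is due to Ajtai, Koml\'os, Pintz, Spencer and Szemer\'edi \cite{AKPSS} for girth at least five, and to Duke, Lefmann and R\"odl \cite{DLR} for linear hypergraphs. Frieze and Mubayi \cite{FM} extended it to colorings. Cooper and Mubayi \cite{CM} proved $\chi=O((\Delta/\log f)^{1/(k-1)})$ when every $j$-set with $2\le j<k$ lies in at most $\Delta^{(k-j)/(k-1)}/f$ edges. Lebedev \cite[Theorem 1.9]{Lebedev} recently showed that for independent sets a power saving at $j=2$ alone suffices. We work at the opposite end: we need a saving only for $j\ge k/2$, so for $k\ge5$ the pair degrees are unrestricted. The gain is also known for triangle-free hypergraphs \cite{LP,Basu}. None of these theorems applies to the example above. Bounds under intersection restrictions in terms of the number of vertices appear in \cite{RS,Lebedev}.

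Our process builds on the martingale vertex weights of Johansson \cite{Johansson}, in the sequential form of Martinsson and Steiner \cite{MS} and its hypergraph versions \cite{Dhawan,Basu}. There, the absence of triangles makes products of weights martingales. We put a weight on every \emph{set} of vertices. Products are then not martingales, and the main work is to show that their drift cancels on average. We do this by counting four-cycles, as in the theory of quasi-random graphs \cite{CGW}. The passage to colorings by halving degrees follows the scheme of Brada\v{c}, Fox, Steiner, Sudakov and Zhang, as used in \cite{Basu}. Our constructions use the pigeonhole argument in affine planes known from split colorings \cite{EG}.

\section{Preliminaries}

Hypergraphs are finite and $k$-uniform, with vertex set $V$ and $n=|V|$. The {\bf degree} $\deg(S)$ of a set $S$ is the number of edges containing it, and the {\bf maximum degree} is the largest degree of a vertex. A set is {\bf independent} if it contains no edge. The {\bf chromatic number} $\chi$ is the least number of independent sets covering $V$. The {\bf fractional chromatic number} $\chi^*$ is the least $r$ for which some random independent set contains each vertex with probability at least $1/r$. There is always an independent set of size at least $n/\chi^*$.

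A {\bf rectangle} consists of pairwise disjoint sets $Y,Z,Z',U,U'$, of which only $Y$ may be empty, such that
\[
Y\cup Z\cup U,\qquad Y\cup Z'\cup U,\qquad Y\cup Z\cup U',\qquad Y\cup Z'\cup U'
\]
are edges. Its {\bf order} is its number of vertices. One of $Y\cup Z$ and $Y\cup U$ has at least $k/2$ elements, so an $\alpha$-intersecting hypergraph with $\alpha<k/2$ has no rectangles.

Let $D=\Delta^{1/(k-1)}$ and $2\le f\le D$. A hypergraph is {\bf $(\Delta,f)$-sparse} if its maximum degree is at most $\Delta$ and at least one of the following holds:
\begin{itemize}
\item[(a)] for every $j$, each vertex lies in at most $D^{j-1}/f$ rectangles of order $j$;
\item[(b)] $\deg(S)\le D^{k-|S|}/f$ whenever $k/2\le|S|<k$.
\end{itemize}
This property passes to induced subhypergraphs.

A {\bf $(k,d)$-CSP} has variables with $d$ values, and each of its constraints forbids one assignment to $k$ variables. It is {\bf $\alpha$-intersecting} if any two constraints share at most $\alpha$ variables. It is {\bf $\eps$-satisfiable} if all but at most an $\eps$-fraction of the variables can be given values without completing a forbidden assignment. A $k$-CNF formula is the case $d=2$. The {\bf degree of a variable} is the number of constraints containing it, and the {\bf degree of a clause} is the number of other clauses with which it shares a variable.

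Logarithms are natural. We use a standard form of the Local Lemma, and the fourth moment case of the noncommutative Burkholder inequality.

\begin{theorem}[\cite{EL}]\label{thm:lll}
Consider finitely many events, each determined by at most $k$ out of a set of independent random variables. If for each variable the probabilities of the events involving it sum to at most $1/(4k)$, then with positive probability no event occurs.
\end{theorem}

\begin{theorem}[Junge and Xu \cite{JX}]\label{thm:jx}
Let $X_1,\dots,X_m$ be a martingale difference sequence of real matrices. Write $\|X\|_2^2=\mathrm{tr}(XX^T)$ and $\|X\|_4^4=\|XX^T\|_2^2$. For an absolute constant $C$,
\[
\E\Big\|\sum_iX_i\Big\|_4^4\le C\,\E\Big[\Big\|\sum_i\E_{i-1}X_iX_i^T\Big\|_2^2+\Big\|\sum_i\E_{i-1}X_i^TX_i\Big\|_2^2+\sum_i\|X_i\|_4^4\Big].
\]
\end{theorem}

\section{Results}

Our lower bounds on the thresholds come from the following theorem and the random independent set constructed in its proof.

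\begin{theorem}\label{thm:sparse}
For fixed $k\ge2$, every $(\Delta,f)$-sparse hypergraph has $\chi^*=O((\Delta/\log f)^{1/(k-1)})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $k$ and $1\le\alpha<k/2$, and let $H$ be an $\alpha$-intersecting hypergraph with maximum degree at most $\Delta$, where $\Delta\ge2$.
\begin{enumerate}
\item We have $\chi^*(H)=O((\Delta/\log\Delta)^{1/(k-1)})$.
\item If $n\le\exp(\Delta^{1/(3k-3)})$, then $\chi(H)=O((\Delta/\log\Delta)^{1/(k-1)})$.
\item For every $\eps>0$ there is $c>0$ such that, for large $d$, every $\alpha$-intersecting $(k,d)$-CSP with variable degrees at most $c\,d^k\log d$ is $\eps$-satisfiable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $k$ be even and $d\ge2$.
\begin{enumerate}
\item There is a $k/2$-intersecting hypergraph with $n\le16d^{k+1}$ vertices and maximum degree at most $4d^{k-1}$ whose independent sets have size at most $kn/(2d)$.
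\item There is a $k/2$-intersecting $(k,d)$-CSP with variable degrees at most $4d^k$ that is not $\eps$-satisfiable for any $\eps<1/k$.
\end{enumerate}
Moreover, for every $k\ge2$, even or odd, there is an unsatisfiable $\lceil k/2\rceil$-intersecting $k$-CNF formula with clause degrees below $2^{k+3}$.
\end{theorem}

Let $\mu_{\rm ind}$ be the least maximum degree of an $\alpha$-intersecting hypergraph with no independent set of size at least $n/d$. Define $\mu_{\rm frac}$ in the same way by the condition $\chi^*>d$, and $\mu_{\rm col}$ by the two conditions $\chi>d$ and $n\le\exp(d^{1/3})$. Let $\mu_\eps$ be the least maximum variable degree of an $\alpha$-intersecting $(k,d)$-CSP that is not $\eps$-satisfiable.

\begin{corollary}\label{cor}
Fix $k$ and $0<\eps\le1/(2k)$, and let $d\to\infty$.
\begin{itemize}
\item If $1\le\alpha<k/2$, then $\mu_{\rm ind},\mu_{\rm frac},\mu_{\rm col}=\Theta(d^{k-1}\log d)$ and $\mu_\eps=\Theta(d^k\log d)$.
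\item If $k$ is even and $\alpha\ge k/2$, then $\mu_{\rm ind},\mu_{\rm frac},\mu_{\rm col}=\Theta(d^{k-1})$ and $\mu_\eps=\Theta(d^k)$.
\end{itemize}
For $\alpha$-intersecting $k$-CNF formulas the satisfiability threshold for the maximum clause degree is $\Theta(2^k)$, uniformly in $k\ge2$ and $\alpha\ge k/2$.
\end{corollary}

\section{Set Weights and Rectangles}\label{sec:weights}

This section defines the random process and shows that products of its weights are almost martingales on average (Lemma \ref{lem:drift}). The parameters are $q\ge2$, $f\ge2$ and $p>0$, with $p\le q/f$ and $pq^{2k}\le1/8$.

We write $a\lesssim b$ for $a\le q^Cb$, and call $a$ {\bf negligible} if $a\lesssim f^{-c}pn$. The constants $C,c>0$ depend only on $k$ and on the patterns defined below, of which only finitely many are used for each $k$. Later $q$ will be a very small power of $f$. We assume:
\begin{itemize}
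\item[(H1)] the {\bf load} $\ell(S)=p^{k-|S|}\deg(S)$ satisfies $\ell(S)\lesssim1$ for every nonempty $S$;
\item[(H2)] the sum of $p^{\text{order}}$ over all rectangles is negligible.
\end{itemize}

\paragraph{The process.}
Every nonempty $B\subseteq V$ has a weight $W(B)$, initially $0$ if $B$ is an edge and $1$ otherwise. Give the vertices independent uniform times $\tau(v)\in[0,1]$ and process them in this order. The times are revealed at the start. Write $W_v(B)$ for the weight just before $v$ is processed, and put $\delta_v(B)=W_v(B)-1$.

Select $v$ with probability $\pi_v=pW_v(\{v\})$. Let $\xi_v$ be the indicator of selection, and put $\beta_v=(\xi_v-\pi_v)/(1-\pi_v)$. For every $B\not\ni v$ with $W_v(B)\le q$, multiply the weight of $B$ by
\[
1+\beta_v\delta_v(B+v).
\]
All other weights stay unchanged. Note that this factor equals $W_v(B+v)$ if $v$ is selected.

We read $B+v$ as a multiset, and let $\delta_v$, as well as $\eta_v$ and $M$ below, vanish on multisets with a repeated vertex. Put $\eta_v(B)=\delta_v(B)$ if $W_v(B)\le q$, and $\eta_v(B)=-1$ otherwise. Then the increment of $W(B)$ at $v$ is always
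\begin{equation}\label{eq:inc}
\beta_v\,(1+\eta_v(B))\,\delta_v(B+v).
\end{equation}

Sets of size at least $k$ never change their weight. By induction on time, $0\le W(B)\le2q^{k-|B|}\le q^k$ for $|B|<k$, and the factor for an unselected vertex lies in $[0,2]$. Hence
\begin{equation}\label{eq:spread}
\Pr[\text{all of $S$ is selected}\mid\tau]\le(pq^k)^{|S|}.
\end{equation}
We have $|\beta_v|\le1$. Given the past, $\beta_v$ has mean zero and second moment at most $2pq^k$. In particular each weight is a martingale.

For a sequence $c=(c_v)$, taken in processing order, let $\|c\|_\var$ be its maximum absolute value plus its total variation. This norm is submultiplicative, and summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_vc_vb_v\Big|\le\|c\|_\var\,\max_\lambda\Big|\sum_{\tau(v)\le\lambda}b_v\Big|.
\end{equation}
Define $M(B)=\sum_{e\supseteq B}\prod_{v\in e\setminus B}(\xi_v+p)$, where $e$ runs over edges. Then
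\begin{equation}\label{eq:maj}
\|\delta(B)\|_\var\lesssim M(B),\qquad\|\eta(B)\|_\var\lesssim M(B).
\end{equation}
The first bound is clear for $|B|\ge k$. For smaller $B$ it follows by downward induction from \eqref{eq:inc}, because $|\beta_v|\lesssim\xi_v+p$ and $\sum_v(\xi_v+p)M(B+v)=(k-|B|)M(B)$. The sequence $\eta(B)$ has at most one further jump. This jump has size at most $q$ and occurs only if $\|\delta(B)\|_\var\ge1$.

\paragraph{Patterns.}
A {\bf pattern} is a nonempty finite list $F$ of nonempty sets of labels. Let $X=\bigcup F$. The pattern is {\bf connected} if the intersection graph of its members is connected. For $x\colon X\to V$ put $M_F(x)=\prod_{A\in F}M(x(A))$, where $x(A)$ is a multiset. Integration over a label means summation over its values in $V$, multiplied by $p$. We write $x_K$ for the restriction of $x$ to $K$.

\begin{lemma}\label{lem:count}
Let $F$ be a connected pattern.
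\begin{enumerate}
\item We have $\E\int M_F\,dx\lesssim pn$, and the contribution of non-injective $x$ is negligible. If $[0,1]$ is cut into $R$ equal intervals, then the $x$ for which two given labels have times in the same interval contribute $\lesssim(p+1/R)pn$.
\item Let $\emptyset\ne K\subseteq X$, and let $\Gamma(x_K)$ be a random function such that $\E\int\Gamma^2dx_K$ is negligible. Then $\E\int|\Gamma|M_F\,dx$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $M_F$ as a sum over tuples of edges $e_A\supseteq x(A)$. Each tuple is compatible with a bounded number of maps $x$. Every vertex of $\bigcup e_A$ carries a factor $p$ or $\xi_v+p$. By \eqref{eq:spread}, the expectation of a term given $\tau$ is therefore $\lesssim p^{|\bigcup e_A|}$, with a further factor $p\le q/f$ if $x$ is not injective. For injective $x$, the restriction on the times has probability $1/R$.

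Order $F$ so that each member after the first meets an earlier one, and sum over the edges in turn. By (H1) the first edge contributes $\sum_ep^k\lesssim pn$. Each later edge meets the earlier ones in one of boundedly many nonempty sets $S$, and each choice of $S$ contributes at most $\ell(S)\lesssim1$. This proves the first part.

For the second part use Cauchy--Schwarz. The integral $\int(\int M_F\,dx_{X\setminus K})^2dx_K$ belongs to two copies of $F$ glued along $K$, which is a connected pattern.
\end{proof}

A pattern is {\bf clocked} if its members are distinct and all contain a specified label $s$, the clock. For such a pattern put
\[
g_F(x)=\prod_{A\in F}\delta_{x(s)}(x(A)).
\]
If the members of $F$ are distinct and $t$ is a new label, then $F+t$ denotes the pattern $\{A\cup\{t\}:A\in F\}$ with clock $t$. Given a partition $X=Y\cup Z\cup U$, define
\[
\|g\|_\square^4=\int g(y,z,u)\,g(y,z',u)\,g(y,z,u')\,g(y,z',u')\,dy\,dz\,dz'\,du\,du'.
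\]
We call the four factors {\bf corners}, and write $Z',U'$ for the duplicated labels. View $g$ as a block diagonal matrix with blocks $y$, rows $z$ and columns $u$. Then $\|g\|_\square$ is a fixed multiple of the Schatten norm $\|g\|_4$. So it is a norm, and it does not grow when blocks, rows or columns are set to zero.

The next lemma says that the weights inherit the scarcity of rectangles. The one after it turns this into cancellation.

\begin{lemma}\label{lem:box}
Let $F$ be clocked, and let $X=Y\cup Z\cup U$ be a partition such that every member of $F$ meets both $Z$ and $U$. Then $\E\|g_F\|_\square^4$ is negligible.
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $F$ have clock $t$. Partition $F$ into nonempty lists $F_0,F_1$, and partition $X$ into $K$ and $O\ni t$. Suppose that $X_0=\bigcup F_0$ contains $O$, meets $K$, and contains no member of $F_1$. For any random function $\psi(x_O)$ with $|\psi|\lesssim1$, put
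\[
\Gamma(x_K)=\max_\lambda\Big|\int\one[\tau(x(t))\le\lambda]\,\psi\,g_F\,dx_O\Big|.
\]
Then $\E\int\Gamma^2dx_K$ is negligible.
\end{lemma}

We will use the following {\bf basic case} of Lemma \ref{lem:cov} twice. If $F'$ consists of at least two distinct nonempty sets, then the lemma applies to $F'+t$ with $O=\{t\}$. Indeed, take $F_0=\{A\cup\{t\}\}$ for an inclusion-minimal $A\in F'$.

We prove the two lemmas together, by downward induction on a lower bound $j$ for the sizes of the members of $F$. For $j>k$ we have $g_F=0$, and both are trivial.

\begin{proof}[Proof of Lemma \ref{lem:cov} for $j$, given Lemma \ref{lem:box} for $j$]
Partition $X_1=\bigcup F_1$ into
\[
Z=X\setminus X_0,\qquad U=X_1\cap O,\qquad Y=X_1\cap X_0\cap K.
\]
Every member of $F_1$ meets $Z$ and contains $t\in U$, so $\E\|g_{F_1}\|_\square^4$ is negligible.

First fix $\lambda$, and let $\Gamma_\lambda$ be the integral inside the maximum. Put
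\[
h(x_{X_0\cap K},u)=\int\one[\tau(x(t))\le\lambda]\,\psi\,g_{F_0}\,dx_{O\setminus U},\qquad
P(y,u,u')=\int h(\cdot,u)h(\cdot,u')\,dx_{(X_0\cap K)\setminus Y}.
\]
Then
\[
\int\Gamma_\lambda^2\,dx_K=\int P(y,u,u')\Big(\int g_{F_1}(y,z,u)g_{F_1}(y,z,u')\,dz\Big)dy\,du\,du'
\le\Big(\int P^2\Big)^{1/2}\|g_{F_1}\|_\square^2.
\]
By \eqref{eq:maj}, $\int P^2\lesssim\int M_{\widetilde F}$ for a pattern $\widetilde F$ made of four copies of $F_0$. These copies cover all labels of the integral, because $O\subseteq X_0$. They are connected: the two copies within one factor $P$ share $X_0\cap K$, and the two copies using the same $u$ or $u'$ share their clock. So $\E\int P^2\lesssim pn$. By Cauchy--Schwarz, $\E\int\Gamma_\lambda^2\lesssim f^{-c}pn$ for some $c>0$, uniformly in $\lambda$.

Now cut $[0,1]$ into $R=\lceil f^{c/2}\rceil$ equal intervals. Let $N_i(x_K)$ be the integral of $M_F$ over those $x_O$ whose clock has its time in the $i$th interval. Then $\Gamma^2\lesssim\sum_i(\Gamma_{i/R}^2+N_i^2)$. By Lemma \ref{lem:count}(1),
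\[
\E\int\Gamma^2dx_K\lesssim(Rf^{-c}+p+1/R)\,pn,
\]
which is negligible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box} for $j$, given both lemmas for $j+1$]
Let $s$ be the clock. Follow the product $\prod_{A\in F}\delta(x(A))$ from the start until $x(s)$ is reached, and expand each increment using \eqref{eq:inc}. This writes $g_F$ as its initial value plus a bounded number of sums $\sum_v\beta_v^{|F'|}T_v$, where
\[
T_v(x)=\one[\tau(v)<\tau(x(s))]\;\Phi_v(x)\prod_{A\in F'}\delta_v(x(A)+v).
\]
Here $F'\ne\emptyset$ and $F''$ are sublists with $F'\cup F''=F$, and $\Phi_v(x)$ has one factor $\delta_v(x(A))$ or $\eta_v(x(A))$ for each $A\in F''$. If $F''$ is empty, then $\Phi_v=M_{F''}=1$. By the triangle inequality we may treat the initial value and each such sum separately.

The function $T_v$ is known before the step of $v$. We call its first factor the cutoff; as a sequence in $v$, it has $\|\cdot\|_\var\le2$. By \eqref{eq:maj}, $\|\Phi(x)\|_\var\lesssim M_{F''}(x)$. Regard $v$ as the value of a new label $t$. The last product in $T_v$ is then $g_{F'+t}$, and the members of $F'+t$ have size at least $j+1$. We also have the crude bound
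\begin{equation}\label{eq:crude}
|T_v|\lesssim M_{F''}M_{F'+t}.
\end{equation}
The pattern on the right covers $X\cup\{t\}$. It is connected because all its members contain $s$.

Write $\beta_v^{|F'|}=m_v+\nu_v$, where $m_v$ is the mean given the past, and let $\sigma_v$ be the conditional variance. Then $|m_v|$, $\sigma_v$ and the conditional fourth moment of $\nu_v$ are all $\lesssim p$. We bound the initial value, the drift $\sum m_vT_v$, and the three terms that Theorem \ref{thm:jx} gives for $\sum\nu_vT_v$.

\medskip\noindent\emph{The initial value.}
It is $\pm1$ if all $x(A)$ are edges, and $0$ otherwise. In the integral over four corners, non-injective maps are negligible by Lemma \ref{lem:count}(1). For an injective map, the four copies of one fixed member of $F$ form a rectangle. Sum over this rectangle using (H2), and then over the remaining edges as in Lemma \ref{lem:count}. The result is negligible.

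\medskip\noindent\emph{The drift.}
It vanishes if $|F'|=1$. Otherwise take $\Gamma$ from the basic case of Lemma \ref{lem:cov}, with $\psi=m_v/p$. By \eqref{eq:abel}, $|\sum m_vT_v|\lesssim M_{F''}\Gamma$. Use this in one corner, and use \eqref{eq:crude} in the other three, each with its own label $t$. Those three corners are connected and cover $Y,Z,Z',U,U'$. So Lemma \ref{lem:count}(2) shows that $\E\|\sum m_vT_v\|_\square^4$ is negligible.

\medskip
For the remaining terms put $U_0=U\setminus\bigcup F''$. The labels in $U_0$ are covered by $F'$, and $\Phi$ does not depend on them.

\medskip\noindent\emph{The two conditional variances.}
By the symmetry between $Z$ and $U$, it suffices to bound $\E\int\Sigma^2\,dy\,dz\,dz'$, where
\[
\Sigma(y,z,z')=\int\sum_v\sigma_vT_v(y,z,u)T_v(y,z',u)\,du.
\]
Apply Lemma \ref{lem:cov} with $F_0=F'+t$, with $F_1$ its copy in which $Z'$ replaces $Z$, and with $O=U_0\cup\{t\}$. The hypotheses hold because every member of $F'$ meets $Z$. Take $\psi=\sigma_v/p$, multiplied by the cutoff if $s\in U_0$. All other coefficients are independent of $U_0$, so \eqref{eq:abel} gives
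\[
|\Sigma|\lesssim\int M_{F''}(y,z,u)\,M_{F''}(y,z',u)\,\Gamma\,dx_{U\setminus U_0}.
\]
Use this for one factor of $\Sigma^2$ and \eqref{eq:crude} for the other. The latter gives a connected pattern covering $Y,Z,Z'$. The members of $F''$ displayed above cover $U\setminus U_0$, and each meets $Z$ or $Z'$. So Lemma \ref{lem:count}(2) applies.

\medskip\noindent\emph{The fourth moments.}
It remains to bound $\E\sum_vp\|T_v\|_\square^4$. We may drop the cutoff, since it only sets blocks, rows or columns to zero. This leaves an integral over four corners that share the label $t$.

Suppose first that $U_0\ne\emptyset$. Let $F^\circ$ consist of the members of $F'$ that meet $U_0$. The labels of $U_0$ occur only in the factors $g_{F^\circ+t}$ of the two corners that use $U$. Integrate the product of these two factors over $U_0$, and call the result $\Gamma$. Then $\int\Gamma^2=\|g_{F^\circ+t}\|_\square^4$, with rows $Z\cap\bigcup F^\circ$ and columns $U_0$. This has negligible expectation by Lemma \ref{lem:box} for $j+1$.

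Bound all other factors by \eqref{eq:maj}. The two corners that use $U'$ are connected and cover $Y,Z,Z',U',t$. The other remaining factors cover $U\setminus U_0$, and each meets $Z$ or $Z'$. So Lemma \ref{lem:count}(2) applies.

Suppose now that $U_0=\emptyset$, so that $F''$ covers $U$. Let $O$ consist of $t$ and the labels not covered by the four copies of $F''$. Then $O\subseteq Y\cup Z\cup Z'\cup\{t\}$. Let $F_0$ be the two copies of $F'+t$ that use $U$, and let $F_1$ be the two that use $U'$. The list $F_0$ covers $O$ and meets $U$, and every member of $F_1$ meets $U'$. So Lemma \ref{lem:cov} applies with $\psi=1$.

By \eqref{eq:abel}, our integral is $\lesssim$ the integral of $\Gamma$ times the four copies of $M_{F''}$. These copies cover all labels outside $O$. They are connected, because every member of $F''$ contains $s$ and meets both $Z$ and $U$. Lemma \ref{lem:count}(2) completes the proof.
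\end{proof}

\begin{lemma}\label{lem:drift}
There are random variables $\Err(S)\ge0$, for $1\le|S|\le k$, with the following properties.
\begin{enumerate}
\item For $a\in\{0,1\}$, the conditional expected increments of $\prod_{\emptyset\ne B\subseteq S}(a+W(B))$, summed over any interval of steps, have total at most $\Err(S)$.
\item The quantity $\E\sum_Sp^{|S|}M(S)\Err(S)$ is negligible.
\item For every graph $G$ on $V$ with maximum degree at most $q/p$, the quantity $\E\sum_{S\in G}p^2\Err(S)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the increment at $v$ using \eqref{eq:inc}. The terms that are linear in $\beta_v$ have conditional mean zero. Each other term has conditional mean
\[
c_v\,m_v\prod_{B\in F'}\delta_v(B+v),
\]
where $F'$ is a family of at least two nonempty subsets of $S$, and $m_v$ is the conditional mean of $\beta_v^{|F'|}$. By \eqref{eq:maj},
\[
\|c\|_\var\lesssim\Pi(S):=\prod_{\emptyset\ne B\subseteq S}(1+M(B)).
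\]
By \eqref{eq:abel} we may take $\Err(S)=q^C\Pi(S)\sum_{F'}\Gamma_{F'}$, where $\Gamma_{F'}$ comes from the basic case of Lemma \ref{lem:cov} with $\psi=m_v/p$.

The second claim follows from Lemma \ref{lem:count}(2), since the factor $M(S)$ makes every term of $M(S)\Pi(S)$ connected. For a pair $S$, each $F'$ covers $S$, and $\Pi(S)^2\lesssim1+\sum_BM(B)^6$. The degree bound and Lemma \ref{lem:count}(1) give $\E\sum_{S\in G}p^2\Pi(S)^2\lesssim pn$. The third claim follows by Cauchy--Schwarz.
\end{proof}

\section{Lower Bounds for the Thresholds}

We first extract from the process an independent set that contains almost every vertex with probability close to $p$.

\begin{lemma}\label{lem:sample}
For every $k\ge2$ there are $\gamma\in(0,1/(20k)]$ and $\kappa\in(0,1]$ with the following property. Let $0<\eps<1$, let $f$ be large in terms of $k$ and $\eps$, and put $q=f^\gamma$. If $H$ is $(\Delta,f)$-sparse and $p^{k-1}\Delta\le\eps\kappa\log q$, then $H$ has a random independent set $I$ such that:
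\begin{itemize}
\item[(i)] $\Pr[S\subseteq I]\le(pq^k)^{|S|}$ for every $S$;
\item[(ii)] $\Pr[v\in I]\ge(1-\eps)p$ for all but at most $q^{-k^2-3}n$ vertices $v$;
\item[(iii)] for every graph $G$ on $V$ with maximum degree at most $q/p$, the expected number of its edges inside $I$ is at most $p^2|G|+pn/q$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $L=p^{k-1}\Delta$ and $Q=q^{k^2+2}$. We have $pD\le q$, so $p\le q/f$ and $pq^{2k}\le1/8$.

\medskip\noindent\emph{Removing large loads.}
Call a nonempty set $S$ overloaded if $\ell(S)>Q$. Discard all edges that contain an overloaded set, and run the process on the rest. At the end we will delete every overloaded set that is entirely selected. By \eqref{eq:spread}, a given vertex $v$ is deleted in this way with probability at most
\[
\sum_{S\ni v}(pq^k)^{|S|}\,\ell(S)/Q\le2^kq^{k^2}Lp/Q\le p/q.
\]

The remaining hypergraph satisfies (H1). Under (a), condition (H2) follows from $pD\le q$. Under (b), choose a rectangle by choosing the edge $Y\cup Z\cup U$ with its partition, then $Z'$, and then $U'$. The first choice contributes $\lesssim pn$, and the other two contribute at most $\ell(Y\cup U)\ell(Y\cup Z)$. Both loads are at most $Q$, and by (b) one of them is at most $q^k/f$. So (H2) holds again.

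\medskip\noindent\emph{The independent set.}
List the vertices of an edge $e$ as $v_1,\dots,v_k$ in processing order, and let $B_i=\{v_i,\dots,v_k\}$ be its terminal segments. Put
\[
\theta_i(e)=\xi_{v_i}+2\pi_{v_i}\big(1+W_{v_i}(B_i)\big)\quad(i<k),\qquad\theta_k(e)=\xi_{v_k}.
\]
Let $\Lambda(B)$ be the sum of $\theta_1(e)\cdots\theta_{k-|B|}(e)$ over the edges with terminal segment $B$. Let $I$ consist of the selected vertices $v$ with $\Lambda(\{v\})\le\log q$ that survive the deletion of overloaded sets. Property (i) follows from \eqref{eq:spread}.

Put $\rho(w)=\log w$ for $w\ge1$ and $\rho(w)=1-w$ for $0\le w\le1$. Then
\[
\rho(ww')\le\rho(w)+\rho(w'),\qquad\rho(w)\le|w-1|\le(1+w)\rho(w).
\]
So the step of $v$ increases $\rho(W(B))$ by at most $(\xi_v+2\pi_v(1+w))\rho(w)$, where $w=W_v(B+v)$. Downward induction on $|B|\le k$ gives
\begin{equation}\label{eq:rho}
\rho(W(B))\le\Lambda(B)\quad\text{at all times before the first vertex of $B$ is processed.}
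\end{equation}

Suppose that a remaining edge $e$ lies in $I$. Then all $\theta_i(e)\ge1$, so $\Lambda(B_1)\le\dots\le\Lambda(B_k)\le\log q$. By \eqref{eq:rho}, the weight of $B_{i+1}$ is at most $q$ when $v_i$ is selected, so it is multiplied by the weight of $B_i$. Starting from $W(e)=0$, we find that all these weights become zero. Thus $\pi_{v_k}=0$, a contradiction. A discarded edge contains an overloaded set and cannot lie in $I$ either. Hence $I$ is independent.

\medskip\noindent\emph{The marginals.}
Condition on $\tau$ and fix a remaining edge $e$. Consider the processes
\[
P_i=\prod_{\emptyset\ne B\subseteq B_i}(1+W(B)),\qquad P_{k+1}=1.
\]
At the step of $v_i$ we have, for some $C_0=C_0(k)$,
\begin{equation}\label{eq:step}
\E\big[\theta_i\,P_{i+1}^{\rm after}\mid\text{past}\big]\le C_0\,p\,P_i^{\rm before}.
\end{equation}
Indeed, $v_i$ is selected with probability $pW(\{v_i\})$. In that case $\theta_i\le2$, and each factor $1+W(B)$ of $P_{i+1}$ grows by a factor of at most $1+W(B+v_i)$. If $v_i$ is not selected, each factor at most doubles. Then $\theta_i$ is zero for $i=k$, and for $i<k$ it is $2pW(\{v_i\})(1+W(B_i))$. In each case the new factors belong to distinct subsets of $B_i$ that contain $v_i$, which proves \eqref{eq:step}.

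Between the steps of $v_{i-1}$ and $v_i$, or before $v_1$ when $i=1$, the drift of $P_i$ is at most $\Err(B_i)$. Initially $P_1\le2^{2^k}$. Working backwards from $v_k$, we obtain for some $C_1=C_1(k)\ge1$ that
\[
\E[\theta_1\cdots\theta_k\mid\tau]\le C_1p^k+C_1\sum_{i=1}^kp^{|B_i|}\,\E[\theta_1\cdots\theta_{i-1}\Err(B_i)\mid\tau].
\]
We have $\theta_i\lesssim\xi_{v_i}+p$. So the error terms, summed over all edges and averaged over $\tau$, are negligible by Lemma \ref{lem:drift}(2). Therefore
\[
\E[\xi_v\Lambda(\{v\})]\le C_1Lp+r_v,\qquad\text{where $r_v\ge0$ and $\textstyle\sum_vr_v$ is negligible.}
\]

The constants of Section \ref{sec:weights} do not depend on $\gamma$. Choose $\gamma$ so small that this sum, and the quantity in Lemma \ref{lem:drift}(3), are at most $q^{-k^2-3}pn$. Then $r_v\le p$ for all but at most $q^{-k^2-3}n$ vertices. Since $W(\{v\})$ is a martingale, $\E\xi_v=p$. For these vertices Markov's inequality gives
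\[
\Pr[v\in I]\ge p-\frac{(C_1L+1)p}{\log q}-\frac pq.
\]
This proves (ii) with $\kappa=1/(2C_1)$.

Finally, let $u$ precede $v$. If $v\in I$, then $W_u(\{v\})\le q$ by \eqref{eq:rho}. Use the martingale property of $W(\{v\})$ after the step of $u$, and Lemma \ref{lem:drift}(1) before it. This gives
\[
\Pr[u,v\in I\mid\tau]\le p^2\,\E\big[W_u(\{u\})W_u(\{v\})W_u(\{u,v\})\mid\tau\big]\le p^2\big(1+\E[\Err(\{u,v\})\mid\tau]\big).
\]
Now (iii) follows from Lemma \ref{lem:drift}(3).
\end{proof}

The exceptional vertices in (ii) are so few that a minimax argument removes them.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
For bounded $f$, Theorem \ref{thm:lll} gives $\chi=O(D)$, which suffices. Otherwise take $\eps=1/10$ and $p^{k-1}\Delta=\eps\kappa\log q$ in Lemma \ref{lem:sample}. We prove the following stronger statement:
\begin{equation}\label{eq:all}
\text{some random independent set satisfies (i) and $\Pr[v\in I]\ge p/3$ for all $v$.}
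\end{equation}
The distributions satisfying (i) form a compact convex set. By the minimax theorem it suffices to find, for each $\omega\colon V\to(0,\infty)$, such a distribution with $\E\,\omega(I)\ge p\,\omega(V)/3$.

Let $Q=q^{k^2+2}$ and $V_i=\{v:Q^i\le\omega(v)<Q^{i+1}\}$. Keep either the even or the odd classes, whichever carry at least half of the total weight. Apply Lemma \ref{lem:sample} independently to each kept $H[V_i]$. The exceptional vertices of $V_i$ have weight at most $\omega(V_i)/q$. So the union of the samples satisfies (i) and has expected weight at least $0.44\,p\,\omega(V)$.

An edge inside this union meets two kept classes. Its lightest vertex is therefore lighter than its heaviest by a factor of at least $Q$. Delete the lightest vertex of every such edge. The expected loss is at most
\[
(pq^k)^k\Delta\,\omega(V)/Q\le p\,\omega(V)/q.
\]
This proves \eqref{eq:all}, and so $\chi^*\le3/p$.
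\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Theorem \ref{thm:lll} we may assume that $\Delta$ is large. As $H$ has no rectangles, it is $(\Delta,D)$-sparse. The first part follows from Theorem \ref{thm:sparse}.

\medskip
For the second part, let $G$ be the graph of pairs of degree greater than $\Delta/\sqrt D$. Its maximum degree is at most $k\sqrt D$. Let $H'$ consist of the edges that contain no such pair. It suffices to color $H'$ and $G$ simultaneously.

Suppose that the uncolored vertices induce maximum degree at most $\Delta_i=2^{-i}\Delta$ in $H'$, where $\Delta_i\ge\Delta/\log\Delta$. Apply \eqref{eq:all} to this induced hypergraph, with $f=\Delta_i^{1/(k-1)}$. Its parameters satisfy $p_i=\Theta((\log\Delta/\Delta_i)^{1/(k-1)})$ and $q^{2k}\le D^{1/10}$. Delete both ends of every edge of $G$ inside the sample. Put $s=\lceil D^{2/5}\rceil$. A set $S$ of at most $s$ uncolored vertices meets the result with probability at least
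\[
|S|\big(p_i/3-(s+k\sqrt D)\,p_i^2q^{2k}\big)\ge|S|\,p_i/4.
\]
Use $\lceil12/p_i\rceil$ independent samples as new color classes. Then all of $S$ stays uncolored with probability at most $e^{-3|S|}$.

Fix a vertex $b$. From each of its at most $\Delta_i$ current edges choose a vertex other than $b$. No vertex is chosen more than $\Delta/\sqrt D$ times. Let $N$ count the edges whose chosen vertex stays uncolored. Expanding the $s$th power gives
\[
\E(N/\Delta_i)^s\le\big(e^{-3}+s\log\Delta/\sqrt D\big)^s\le4^{-s}.
\]
Hence $\Pr[N>\Delta_i/2]\le2^{-s}$. Since $n\le\exp(D^{1/3})$, some outcome reduces all degrees to at most $\Delta_{i+1}$.

The numbers $1/p_i$ decrease geometrically, so all these rounds together use $O(1/p_0)$ colors. Once the degree is below $\Delta/\log\Delta$, Theorem \ref{thm:lll} colors the rest of $H'$ and $G$ with $O((\Delta/\log\Delta)^{1/(k-1)}+\sqrt D)$ further colors.

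\medskip
For the third part we may assume that $\eps$ is small. For each variable keep the $d'=\lceil d/2\rceil$ values that occur in the fewest forbidden assignments. Each of them occurs in at most $\Delta=2cd^{k-1}\log d$. On the kept variable--value pairs, the forbidden assignments form an $\alpha$-intersecting hypergraph. Apply Lemma \ref{lem:sample} with $f=D\ge d$ and $p=1/(\eps d')$, which is allowed if $c$ is small enough. Let $G$ join any two values of the same variable.

Let $N$ be the number of values that $I$ contains for a uniformly random variable. As $d\to\infty$, properties (ii) and (iii) give
\[
\E N\ge(1-\eps-o(1))/\eps,\qquad\E\,N(N-1)\le(1+o(1))/\eps^2.
\]
So $\Pr[N>0]\ge(\E N)^2/\E N^2\ge1-4\eps$ for large $d$. Give each variable one of its values in $I$, if it has any. This completes no forbidden assignment. Replacing $\eps$ by $\eps/4$ finishes the proof.
\end{proof}

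\section{Upper Bounds for the Thresholds}

The constructions join two halves of size $k/2$ along the lines of an affine plane.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $j=k/2$, and let $r$ be the power of two with $2d^j\le r<4d^j$. In the plane $\mathbb F_r^2$ each of the $r$ slopes has $r$ parallel lines.

For the hypergraph, give the $j$-subsets of $[d]$ distinct slopes. The vertex set is $\mathbb F_r^2\times[d]$. Whenever the line through two distinct points $a,b$ has the slope of $S$, make $\{a,b\}\times S$ an edge. Two points determine at most one edge, so any two edges share at most $j$ vertices. The maximum degree is at most $d^{j-1}r\le4d^{k-1}$.

Suppose that an independent set has $i_a$ vertices over the point $a$. For each $S$ and each line with the slope of $S$, it contains $\{a\}\times S$ for at most one point $a$ of that line. Hence
\[
\sum_a(i_a-j+1)\le\sum_a\binom{i_a}{j}\le d^jr\le r^2.
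\]
So its size is at most $jr^2=jn/d$.

For the CSP, put $j$ variables at each point, and give the tuples in $[d]^j$ distinct slopes. Whenever the line through two distinct points has the slope of a tuple, forbid that both points take this tuple. Again any two constraints share at most $j$ variables. Every variable has degree $d^j(r-1)\le4d^k$. In a valid partial assignment each tuple is taken by at most $r$ points, so at most $d^jr\le r^2/2$ points are fully assigned. At least a $1/k$-fraction of the variables thus stays unassigned.

For $d=2$ we have $r=2^{j+1}$, and we get an unsatisfiable $k$-CNF formula with clause degrees below $2\cdot2^jr=2^{k+2}$. For odd $k$, take the formula for $k+1$ and delete one literal from each clause. This preserves unsatisfiability and increases neither intersections nor degrees.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bounds follow from Theorems \ref{thm:lll} and \ref{thm:lower}. The upper bounds for $\alpha\ge k/2$ follow from Theorem \ref{thm:upper}, applied with $kd$ in place of $d$ for the hypergraph.

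For $\alpha<k/2$, R\"odl and \v{S}i\v{n}ajov\'a \cite{RS} give linear hypergraphs on $n$ vertices whose independent sets have size $O(n^{(k-2)/(k-1)}(\log n)^{1/(k-1)})$. Their maximum degree is below $n$. Taking $n=Cd^{k-1}\log d$ with $C$ large bounds the three hypergraph thresholds.

For $\mu_\eps$ we use the usual first moment argument, as in \cite{Scheder}. Let $r$ be the least power of two above $2kd^k\log(d+1)$. Take as variables the $kr$ points on $k$ vertical lines of $\mathbb F_r^2$. On each of the $r^2$ non-vertical lines, forbid an independent uniformly random assignment. This system is linear. A partial assignment that omits at most $\eps kr\le r/2$ variables covers at least $r^2/2$ of these lines completely. The expected number of valid such assignments is therefore at most $(d+1)^{kr}\exp(-r^2d^{-k}/2)<1$. Hence $\mu_\eps\le r=O(d^k\log d)$.
\end{proof}

\begin{thebibliography}{99}

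\bibitem{AKPSS}
M.~Ajtai, J.~Koml\'os, J.~Pintz, J.~Spencer, and E.~Szemer\'edi.
Extremal uncrowded hypergraphs.
{\em J. Combin. Theory Ser. A}, 32:321--335, 1982.

\bibitem{Basu}
A.~Basu, A.~Dhawan, L.~Li, B.~Liu, E.~Luo, A.~Methuku, and M.-Q.~Vo.
On random independent sets and colorings of triangle-free hypergraphs.
arXiv:2612.22631, 2026.

\bibitem{CGH}
K.~Chandrasekaran, N.~Goyal, and B.~Haeupler.
Satisfiability thresholds for $k$-CNF formula with bounded variable intersections.
arXiv:1006.3030, 2010.

\bibitem{CGW}
F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson.
Quasi-random graphs.
{\em Combinatorica}, 9:345--362, 1989.

\bibitem{CM}
J.~Cooper and D.~Mubayi.
Coloring sparse hypergraphs.
arXiv:1404.2895, 2014.

\bibitem{Dhawan}
A.~Dhawan.
Fractional coloring via entropy.
arXiv:2603.17730, 2026.

\bibitem{DLR}
R.~A. Duke, H.~Lefmann, and V.~R\"odl.
On uncrowded hypergraphs.
{\em Random Structures Algorithms}, 6:209--212, 1995.

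\bibitem{EG}
P.~Erd\H{o}s and A.~Gy\'arf\'as.
Split and balanced colorings of complete graphs.
{\em Discrete Math.}, 200:79--86, 1999.

\bibitem{EL}
P.~Erd\H{o}s and L.~Lov\'asz.
Problems and results on 3-chromatic hypergraphs and some related questions.
In {\em Infinite and Finite Sets}, volume~II, pages 609--627, 1975.

\bibitem{FM}
A.~Frieze and D.~Mubayi.
Coloring simple hypergraphs.
{\em J. Combin. Theory Ser. B}, 103:767--794, 2013.

\bibitem{Johansson}
A.~Johansson.
Asymptotic choice number for triangle free graphs.
DIMACS technical report, 1996.

\bibitem{JX}
M.~Junge and Q.~Xu.
Noncommutative Burkholder/Rosenthal inequalities.
{\em Ann. Probab.}, 31:948--995, 2003.

\bibitem{KS}
J.~Kozik and D.~Shabanov.
Improved algorithms for colorings of simple hypergraphs and applications.
arXiv:1409.6921, 2014.

\bibitem{Lebedev}
N.~Lebedev.
Independent sets in hypergraphs with forbidden intersections and degree bounds.
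arXiv:2612.37665, 2026.

\bibitem{LP}
L.~Li and L.~Postle.
The chromatic number of triangle-free hypergraphs.
Preprint, 2022.

\bibitem{MS}
A.~Martinsson and R.~Steiner.
Random independent sets in triangle-free graphs.
{\em Forum Math. Sigma}, 2025.

\bibitem{RS}
V.~R\"odl and E.~\v{S}i\v{n}ajov\'a.
Note on independent sets in Steiner systems.
{\em Random Structures Algorithms}, 5:183--190, 1994.

\bibitem{Scheder}
D.~Scheder.
Satisfiability of almost disjoint CNF formulas.
arXiv:0807.1282, 2008.

\end{thebibliography}

\end{document}
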